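# Asymptotic weight and shape of exact minimal k-point spanning trees

Claude

*Autonomous unpublished manuscript*

Abstract— **Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be an i.i.d. sample from a density $f$ on $[0,1]^d$, $d\ge2$. We study the lightest tree on $k=\lfloor\alpha n\rfloor$ of the points (the $k$-MST), for $0<\alpha<1$ and edge weights $|e|^\gamma$, $1\le\gamma<d$. Its normalized weight converges a.s. to a trimmed mean of $\tau f(x_1)^{-\gamma/d}$, where $\tau$ is an independent variable whose law depends only on $d$ and $\gamma$. It follows that the $k$-MST is not tightly coverable, which answers a question of Hero and Michel. Our main result identifies the shape of the tree. Suppose that $f$ is continuous and positive, and that a threshold $\eta$ determined by $f$ and $\alpha$ is not a local maximum value of $f$. Then a.s. every Hausdorff limit of the tree consists of the level set $\{f\ge\eta\}$ and a network that connects this set with least length in a density dependent conformal metric. The level set has probability strictly greater than $\alpha$. When it is connected, the tree eventually rejects every point outside any fixed neighborhood of it.**

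## I. Introduction

Given $n$ points in $\mathbb R^d$ and an integer $k\le n$, the $k$-MST problem asks for the $k$ points whose minimal spanning tree (MST) is lightest. The problem is NP-hard in the plane [2] and has polynomial time approximation schemes in fixed dimension [3]. For $k=n$ and random points, the weight of the tree estimates a Rényi entropy [4], [5].

Hero and Michel [1] proposed taking $k=\lfloor\alpha n\rfloor$ to make this estimate resistant to outliers. They analyzed a greedy approximation that keeps the most populated cells of a partition. They observed that the exact minimizer would have the same limiting weight if it had a property they called tight coverability, and they left this property as an open problem. Minimal $k$-point graphs were later proposed as estimators of minimum entropy sets in anomaly detection [6].

The closest results on exact minimizers concern homogeneous environments. Aldous and Krikun [7] found the limiting length of the shortest tour through a proportion of uniform points. Blanchard, Jacquillat and Jaillet [8] bounded the $k$-point path length up to constant factors. For lattice animals with i.i.d. signed weights, Dembo, Gandolfi and Kesten [9] found a phase transition. Hammond [10] showed that above it the best animal pervades the box, and noted the analogy with trees on Poisson points. Verges [11] proved laws of large numbers and concentration for Poissonian animals through two prescribed points.

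For nonuniform samples, single linkage clusters are related to level sets through percolation [14]. Also, power weighted shortest paths between given points converge to a conformal distance [12], [13]. To our knowledge, the shape of the exact $k$-MST of a nonuniform sample has not been identified.

This paper establishes the following, for $1\le\gamma<d$.

1. For every density, the normalized weight of the $k$-MST converges to a trimmed mean. The limit is strictly below the greedy value, and tight coverability fails (Theorem 1).
2. For continuous positive densities and a regular threshold $\eta$, the tree fills out $K=\{f\ge\eta\}$. This set has larger probability than the minimum entropy set. Only $O(n^{1/d})$ vertices lie beyond any fixed distance from $K$ (Theorem 2).
3. Under the same assumptions, every limit of the tree solves a weighted Steiner problem for $K$ (Theorem 2). This is the main result.
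4. For bounded densities, the limiting weight as a function of $\alpha$ determines the Shannon entropy and all Rényi entropies of order at least $1-\gamma/d$ (Remark 4).
5. Under the conditions of Section VII, the influence function is bounded, and constant outside $K$.

The connecting network carries a fraction of order $n^{-(d-1)/d}$ of the total weight, so it is lost in the error terms of partitioning arguments. We reach it by showing that the constraint on the number of vertices can be replaced by a price per vertex, with an error smaller than the weight of the network.

Section II collects background. Section III constructs two universal functions from a Poisson process. The theorems are stated in Section IV and proved in Section V. Sections VI and VII give examples and the influence function.

## II. Background

Throughout, $d\ge2$, $1\le\gamma<d$, $\nu=(d-\gamma)/d$ and $\Omega=[0,1]^d$. The points $x_i$ have distribution $P$ with density $f$ on $\Omega$. We fix $\alpha\in(0,1)$ and put $k=\lfloor\alpha n\rfloor$. The positive constants $c,C$ may change from line to line and do not depend on $n$. A *continuum* is a nonempty compact connected set.

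### A. Minimal Spanning Trees

For a finite set $S$ of $|S|$ points, $L(S)$ is the least value of $\sum_e|e|^\gamma$ over trees with vertex set $S$, and $L(\emptyset)=0$. We use the following known facts [4], [5], [17]:

$$L(S)\le C(\operatorname{diam}S)^\gamma|S|^\nu,\tag{1}$$

$$|L(S\cup S')-L(S)|\le C|S'|^\nu\quad\text{for }S,S'\subset\Omega,\tag{2}$$

$$L(\mathcal X_n\cap A)/n^\nu\to\beta\int_Af^\nu\quad\text{a.s., for each Borel set }A.\tag{3}$$

Here $\beta=\beta(d,\gamma)$. For a unit rate Poisson process $\Pi$ on $\mathbb R^d$, also $EL(\Pi\cap[0,s]^d)\sim\beta s^d$.

The degrees of an MST are bounded in terms of $d$. Each subtree is an MST of its own vertices. An edge is absent from the MST if its ends are joined by a path of strictly shorter edges. In our random sets all interpoint distances are a.s. distinct.

Suppose a cube of volume $v$ is tiled by cubes $Q$ of side $s$, and $S_Q\subset Q$. Joining one point of each nonempty $S_Q$ by means of (1) gives

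$$L\Big(\bigcup S_Q\Big)\le\sum L(S_Q)+Cv\,s^{\gamma-d}.\tag{4}$$

### B. The Tight Cover Property

Let $\mathcal X^*_{n,k}$ be any $k$-point subset of $\mathcal X_n$ that minimizes $L$. Partition $\Omega$ into cells of side $1/m$, and let $D^m_n$ be the union of the cells that meet $\mathcal X^*_{n,k}$. Tight coverability [1, Def. 2] means that

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big(|\mathcal X_n\cap D^m_n|-k\big)/n=0\quad\text{a.s.}$$

The limit obtained in [1] for the greedy approximation, as $n$ and then $m$ increase, is

$$\Lambda_{\rm gr}(\alpha)=\beta\min_{P(A)\ge\alpha}\int_Af^\nu .$$

### C. A Concentration Inequality

On a product probability space, Talagrand's inequality [16, Thm. 4.1.1] gives $\Pr(\mathcal A)\Pr(d_T(\cdot,\mathcal A)\ge u)\le e^{-u^2/4}$, where

$$d_T(\xi,\mathcal A)=\sup_{\|c\|_2\le1}\ \inf_{\xi'\in\mathcal A}\ \sum_ic_i1\{\xi_i\ne\xi_i'\}.$$

Let $\mathcal A,\mathcal B$ be events for a Poisson process in a bounded region. Suppose each configuration in $\mathcal B$ contains a set $S$ of $h$ points such that every configuration in $\mathcal A$ omits at least $u\sqrt h$ points of $S$. Then

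$$\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-u^2/4}.\tag{5}$$

To see this, use the cells of a fine grid as coordinates and put weight $h^{-1/2}$ on the cells occupied by $S$. The probability that some cell holds two points vanishes with the mesh.

## III. Trees with a Price per Vertex

We use the Lagrangian relaxation familiar from $k$-MST algorithms [15]. For a price $t\ge0$, set

$$H_t(S)=L(S)-t|S|,\qquad\Phi_t(F)=\max_{S\subset F}\{-H_t(S)\}.$$

The profit $\Phi_t(F)$ lies in $[0,t|F|]$ and increases with $F$.

### A. Profit per Unit Volume

*Lemma 1:* The limit $g(t)=\lim_{s\to\infty}s^{-d}E\Phi_t(\Pi\cap[0,s]^d)$ exists and equals $E(t-\tau)_+$ for a random variable $\tau$. This variable is unbounded, $E\tau=\beta$, and $t_c:=\operatorname{ess\,inf}\tau>0$.

*Proof of Lemma 1*

By (4), the lower limit is at least $s^{-d}E\Phi_t(\Pi\cap[0,s]^d)-Cs^{\gamma-d}$ for every $s$. So the limit exists. It is convex, nondecreasing and 1-Lipschitz, with $g(0)=0$.

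Taking all the points shows that $t-g(t)\le\beta$. For $S\subset F\subset[0,s]^d$, (1) gives $L(F)\le L(S)+Cs^\gamma(|F\setminus S|+1)^\nu$. Hence

$$t-g(t)\ge\beta-\sup_{u\ge0}(Cu^\nu-tu)\to\beta\qquad(t\to\infty).$$

Thus $g'(t+)$ is the distribution function of a variable $\tau\ge0$ with mean $\beta$.

By Cayley's formula, the expected number of trees on $h$ points of $\Pi\cap[0,s]^d$ with weight at most $th$ is at most

$$s^d\,\frac{h^{h-2}}{h!}\,e^h\Big(\int e^{-|x|^\gamma/t}dx\Big)^{h-1}.$$

For small $t$ this is at most $Cs^d2^{-h}$. Then $E\Phi_t=O(\log s)$, so $g(t)=0$ and $t_c>0$.

Finally, fix $t$ and choose $R\ge4$ with $R^\gamma>t$. Call $x\in\Pi$ *lonely* if no other point is within $R$ of it, while every point of the sphere of radius $R$ about $x$ is within 1 of $\Pi$. Lonely points have positive intensity.

A lonely point $x$ at distance more than $R+1$ from the boundary of the cube is a leaf of the MST. Indeed, suppose it had neighbors $y,y'$ with $|x-y|>|x-y'|$. We could go from $y$ to a point near the sphere, around the sphere in steps of length at most 3, then to $y'$ and to $x$. All these edges are shorter than $xy$, a contradiction.

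Deleting these leaves gives $g(t)>t-\beta$, that is, $E\min(\tau,t)<E\tau$. So $\tau$ is unbounded. □

### B. Cost per Unit Length

Put $a=3^\gamma$ and $b=2aE\operatorname{dist}(0,\Pi)^\gamma$. Let $Z$ be a bounded open circular cylinder whose axis runs from $p$ to $p'$ and has length $\sigma\ge1$. Define

$$Y_t(Z)=\min\Big\{a\sigma^\gamma,\ \min_{\emptyset\ne S\subset\Pi\cap Z}\big[H_t(S)+a\operatorname{dist}(p,S)^\gamma+a\operatorname{dist}(p',S)^\gamma\big]\Big\},$$

$$\mu(t)=\inf_Z\frac{EY_t(Z)+b}{\sigma}.\tag{6}$$

Place congruent cylinders $Z_1,\dots,Z_h$ end to end, with axis endpoints $p_0,\dots,p_h$. Let $S_j$ attain $Y_t(Z_j)$, with $S_j=\emptyset$ if the first alternative is used. Let $z_j$ be the point of $\Pi$ nearest to $p_j$, at distance $D_j$. Join $z_{j-1}$ and $z_j$ to $S_j$, or to each other if $S_j$ is empty. The resulting *chain* $S=\bigcup S_j\cup\{z_0,\dots,z_h\}$ satisfies

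$$L(S)-t\sum_j|S_j|\le\sum_{j=1}^hY_t(Z_j)+2a\sum_{j=0}^hD_j^\gamma.\tag{7}$$

The right side has mean $h(EY_t(Z_1)+b)+b$.

*Lemma 2:* On $[0,t_c]$ the function $\mu$ is nonnegative, bounded, concave and nonincreasing. On $(0,t_c)$ it is positive and continuous.

*Proof of Lemma 2*

Concavity, monotonicity and the bound $\mu\le a+b$ follow from the definition. For nonnegativity we concatenate profitable pieces, as in [9], [10].

Suppose that $EY_t(Z)+b<0$. Pack a cube of side $s$ with order $s^{d-1}$ disjoint parallel rows of copies of $Z$. By (1), their chains can be joined at cost $O(s^{d-\nu})$. If $\Pi$ meets the cube, all points used lie in a concentric cube of side $Cs$. Otherwise the right sides of (7) are nonnegative and we use the empty set. Since the sets $S_j$ are disjoint, the larger cube has expected profit at least $cs^d$. Thus $t>t_c$.

Now let $0<t<t_c$ and $t/t_c<\kappa<1$. We have

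$$H_t(S)=\kappa H_{t_c}(S)+(1-\kappa)L(S)+(\kappa t_c-t)|S|.\tag{8}$$

Apply $u\le u^\gamma+1$ to the edges of a path from $p$ to $p'$ through the MST of $S$. With (8) this gives $Y_t\ge\kappa Y_{t_c}+c(\sigma-1)$. Therefore $EY_t+b\ge(1-\kappa)b+c(\sigma-1)$, and $\mu(t)>0$. Continuity follows from concavity. □

By scaling, the corresponding functions at intensity $\rho$ are

$$g_\rho(t)=E(t\rho-\tau\rho^\nu)_+,\qquad\mu_\rho(t)=\rho^{(1-\gamma)/d}\mu(t\rho^{\gamma/d}).$$

## IV. Limit Theorems for the Exact k-MST

Take $\tau$ independent of $x_1$, and define

$$V=\tau f(x_1)^{-\gamma/d},\qquad q(u)=\inf\{t:\Pr(V\le t)\ge u\},\qquad\Lambda(\alpha)=\int_0^\alpha q(u)\,du.$$

Put $\lambda=q(\alpha)$ and $G(t)=E(t-V)_+=\int g_{f(x)}(t)\,dx$. Then $G'(\lambda-)\le\alpha\le G'(\lambda+)$, and

$$\Lambda(\alpha)=\alpha\lambda-G(\lambda)=\max_{t\ge0}\{\alpha t-G(t)\}.\tag{9}$$

*Theorem 1:* Let $1\le\gamma<d$ and $0<\alpha<1$. For every density $f$ on $\Omega$,

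$$L(\mathcal X^*_{n,k})/n^\nu\to\Lambda(\alpha)\quad\text{a.s.}$$

Moreover $\Lambda(\alpha)<\Lambda_{\rm gr}(\alpha)$, and the $k$-MST is not tightly coverable.

Now let $f$ be continuous and positive on $\Omega$. Define

$$\eta=(t_c/\lambda)^{d/\gamma},\qquad K=\{x\in\Omega:f(x)\ge\eta\}.$$

Thus $g_\rho(\lambda)>0$ exactly when $\rho>\eta$. On $\Omega\setminus K$ put

$$w(x)=\mu_{f(x)}(\lambda)=f(x)^{(1-\gamma)/d}\,\mu\big(\lambda f(x)^{\gamma/d}\big).$$

This function is positive, continuous and bounded. With $\mathcal H^1$ denoting one dimensional Hausdorff measure, set

$$W(\Gamma)=\int_{\Gamma\setminus K}w\,d\mathcal H^1 .$$

We call $\eta$ *regular* if it is not the value of $f$ at a local maximum, strict or not. Equivalently, $K$ is the closure of $\{f>\eta\}$.

*Theorem 2:* Let $1\le\gamma<d$ and $0<\alpha<1$. Let $f$ be continuous and positive on $\Omega$, and let $\eta$ be regular. Then $P(K)>\alpha$, and the following hold a.s.

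(a) Every subsequential limit of $\mathcal X^*_{n,k}$ in Hausdorff distance is a continuum containing $K$. It minimizes $W$ among all continua in $\Omega$ that contain $K$.

(b) For each $\delta>0$, the number of vertices farther than $\delta$ from $K$ is $O(n^{1/d})$. If $K$ is connected, this number is eventually zero and $\mathcal X^*_{n,k}\to K$.

(c) The cells met by the tree satisfy

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big|\,|\mathcal X_n\cap D_n^m|/n-P(K)\big|=0.$$

Some comments precede the proofs.

1. If every set $\{f=u\}$ is null, then $q$ is strictly increasing. A function has only countably many local maximum values, so $\eta$ is then regular for all but countably many $\alpha$.

2. Every level $\eta\in(\min f,\max f)$ occurs, namely for $\alpha=\Pr(V\le t_c\eta^{-\gamma/d})$. The reason is that $V$ has positive probability in every interval adjacent to $t_c\eta^{-\gamma/d}$, on either side.

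3. Part (a) is a weighted Steiner problem of the type studied in [18]. Its value is finite when $K$ has finitely many components. If the minimizer is unique, the whole sequence converges.

   The weight $w$ is strictly decreasing in $f$, so the network favors ridges of the density. This is clear for $\gamma>1$. For $\gamma=1$ we have $\mu(0)\ge1$. Collecting one point, where available, from each of a row of balls of radius $\min(t,1)/4$ at unit spacing along the axis shows that $\mu(t)<1$ for $t>0$. Concavity then gives strict decrease.

4. Since $\Lambda'=q$ a.e., for bounded $f$ and $p\le1$ we have
$$\int_0^1\Lambda'(\alpha)^p\,d\alpha=E\tau^p\int f^{1-p\gamma/d},\qquad\int_0^1\log\Lambda'(\alpha)\,d\alpha=E\log\tau-\frac\gamma d\int f\log f.$$
The constants are finite by Lemma 1 and do not depend on $f$. One exponent $\gamma$ therefore yields the Shannon entropy and every Rényi entropy of order at least $\nu$.

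## V. Proofs of Theorems 1 and 2

Lemmas 3 and 4 give Theorem 1 by subadditive methods, in the spirit of [7], [10]. Lemmas 5 and 6 replace the constraint on $k$ by the price $\lambda$. Lemmas 7 and 8 bound the cost of trees outside $K$ from both sides. Lemma 9 shows that only boundedly many branches cross a suitable surface around $K$.

Unless stated otherwise, $f$ is continuous and positive. Put $N=n^{1/d}$, $X=N\mathcal X_n$ and $S^*=N\mathcal X^*_{n,k}$. Then $L(S^*)/n=L(\mathcal X^*_{n,k})/n^\nu$.

The set $X$ is a Poisson process of intensity $f(x/N)$ on $N\Omega$, conditioned on an event of probability at least $cn^{-1/2}$. Call an event *overwhelmingly likely* if, for this Poisson process, it fails with probability $O(N^{-p})$ for every $p$. By Borel–Cantelli, such events a.s. hold for $X$ for all large $n$. The lemmas below are meant in this sense. Only countably many choices of their parameters are needed, and error terms are uniform over the sets and cubes concerned.

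Put $r=\log^2N$ and $\ell=r^3$. It is overwhelmingly likely that every axis-parallel cube of side $r$ in $N\Omega$ holds between 1 and $r^{d+1}$ points. We work on this event. A set is *short* if its MST has no edge longer than $\ell$.

Let $\mathcal Q$ be a partition of $N\Omega$ into equal cubes of side $s\sim N^{1/(4d)}$. Each holds at most $J=\lfloor N^{1/3}\rfloor$ points.

*Lemma 3:* (a) Let $Q\in\mathcal Q$ or $Q=N\Omega$. If $S\subset X\cap Q$ is not short, there is $z\in(X\cap Q)\setminus S$ with $L(S\cup\{z\})\le L(S)+C/r$.

(b) Let $S\subset X$ be short. For disjoint axis-parallel cubes $Q_i\subset N\Omega$ of side at least $cN^{1/(8d)}$,

$$\sum_iL(S\cap Q_i)\le L(S)+o\Big(\sum_i\operatorname{vol}Q_i\Big).$$

For one such cube $Q$, also $L(S\cap Q)+L(S\setminus Q)\le L(S)+o(\operatorname{vol}Q)$.

*Proof of Lemma 3*

(a) Take an edge $xy$ of length $D>\ell$, and $z\in X\cap Q$ within $\sqrt d\,r$ of its midpoint. Both $xz$ and $zy$ are shorter than $xy$, so $z\notin S$. Replace $xy$ by these two edges. For $\gamma=1$ their weight is at most $(D^2+4dr^2)^{1/2}\le D+C/r$. For $\gamma>1$ it is at most $2(D/2+\sqrt d\,r)^\gamma\le D^\gamma$.

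(b) Let $Q$ have side $u$. Delete the MST edges with exactly one end in $Q$. If there are any, each remaining component has a vertex within $\ell$ of $\partial Q$. There are at most $u^{d-1}r^C$ such vertices. By (1), the components inside $Q$ can be reconnected at cost $u^{d-\nu}r^C=o(u^d)$, and so can those outside. Edges lying in different cubes are distinct, which gives both inequalities. □

*Lemma 4:* For fixed $t>0$, and for $Q\in\mathcal Q$ or $Q=N\Omega$,

$$\Phi_t(X\cap Q)=\int_Qg_{f(x/N)}(t)\,dx+o(\operatorname{vol}Q).$$

*Proof of Lemma 4*

Split $Q$ into equal cubes $Q'$ of side about $N^{1/(8d)}$. The maximizing set in $Q$ is short by Lemma 3(a). So Lemma 3(b) and (4) give $\Phi_t(X\cap Q)=\sum\Phi_t(X\cap Q')+o(\operatorname{vol}Q)$.

For the Poisson process the terms are independent. Comparison with homogeneous processes of slightly smaller and larger intensity shows that their means are $\int_{Q'}g_{f(x/N)}(t)\,dx+o(\operatorname{vol}Q')$. Truncating them at $Cr\operatorname{vol}Q'$ changes nothing on our event and has a negligible effect on the means. There are at least $cN^{1/8}$ terms. By Hoeffding's inequality, a deviation of $\epsilon\operatorname{vol}Q$ has probability at most $2\exp(-c\epsilon^2N^{1/8}/r^2)$. □

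*Proof of Theorem 1*

By Lemma 4 and (9), $L(S^*)\ge\lambda k-\Phi_\lambda(X)=n\Lambda(\alpha)+o(n)$.

For the upper bound, let $S_Q^\pm$ attain $\Phi_{\lambda\pm\epsilon}(X\cap Q)$, for $Q\in\mathcal Q$. Testing these sets at price $\lambda$ gives

$$\sum_Q|S_Q^+|\ge n\frac{G(\lambda+\epsilon)-G(\lambda)}\epsilon-o(n)\ge\alpha n-o(n),$$

and likewise $\sum|S_Q^-|\le\alpha n+o(n)$. Switching the cubes from $S_Q^-$ to $S_Q^+$ one at a time, we find a union $S$ with $|S|=k+o(n)$.

Each cube satisfies $H_\lambda(S_Q^\pm)\le-\Phi_\lambda(X\cap Q)+2\epsilon|X\cap Q|$. By (4), $L(S)\le n\Lambda(\alpha)+2\epsilon n+o(n)$. By (2), correcting the cardinality costs $o(n)$. Letting $\epsilon\to0$ proves convergence.

For a general $f$, choose a continuous positive density $\tilde f$ with $\|f-\tilde f\|_1\le\epsilon$. Couple the samples so that each pair of points differs with probability at most $\epsilon$. By (2), the normalized optimal weights differ asymptotically by at most $C\epsilon^\nu$. By (9),

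$$\Lambda(\alpha)=\max_t\Big\{(\alpha-1)t+\int E\min(tf,\tau f^\nu)\Big\}.$$

The map $\rho\mapsto\min(t\rho,\tau\rho^\nu)$ is increasing and subadditive. So the two values of $\Lambda$ differ by at most $\beta\int|f-\tilde f|^\nu\le\beta\epsilon^\nu$. Convergence follows for $f$.

Let $A$ attain $\Lambda_{\rm gr}(\alpha)$, with $P(A)=\alpha$. Then $\Lambda_{\rm gr}(\alpha)=E[V;x_1\in A]$, and

$$\Lambda_{\rm gr}(\alpha)-\Lambda(\alpha)=E[(V-\lambda)_+;x_1\in A]+E[(\lambda-V)_+;x_1\notin A].$$

This is positive because $\tau$ is unbounded.

The last assertion follows by the covering argument of [1, Sec. III]. For fixed $m$ there are finitely many possible sets $D_n^m$. Hence eventually $P(D^m_n)\ge\alpha$, and (3) gives $L(\mathcal X_n\cap D_n^m)\ge(\Lambda_{\rm gr}(\alpha)-o(1))n^\nu$. By (2), eventually $|\mathcal X_n\cap D_n^m|-k\ge cn$, with $c$ independent of $m$. □

Call $S\subset X$ *competitive* if it is short and $H_\lambda(S)\le H_\lambda(S^*)$. We have just shown that $H_\lambda(S^*)=-nG(\lambda)+o(n)$.

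*Lemma 5:* Let $B\subset\Omega$ be a closed ball and let $S$ be competitive. If $f>\eta$ on $B$, then $|S\cap NB|\ge cn$. If $f<\eta$ on $B$, then $|S\cap NB|=o(n)$.

*Proof of Lemma 5*

For $Q\in\mathcal Q$ put $e_Q=H_\lambda(S\cap Q)+\Phi_\lambda(X\cap Q)\ge0$. By Lemmas 3(b) and 4, $\sum e_Q=o(n)$.

In the first case, $\lambda|S\cap Q|\ge\Phi_\lambda(X\cap Q)-e_Q\ge cs^d-e_Q$ for $Q\subset NB$.

In the second case choose $t>\lambda$ with $tf^{\gamma/d}\le t_c$ near $B$. For $Q$ meeting $NB$,

$$(t-\lambda)|S\cap Q|\le e_Q+\Phi_t(X\cap Q)=e_Q+o(s^d).$$

Summing over $Q$ proves both claims. □

The next lemma is the key step. Its additive error is smaller than $N$, which is the order of the weight of the network in the present units.

*Lemma 6:* Suppose that $\min f<\eta<\max f$. For each $\epsilon>0$, every $S\subset X$ satisfies

$$H_\lambda(S)\ge H_\lambda(S^*)-\epsilon\big||S|-k\big|-N^{1/2}.$$

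*Proof of Lemma 6*

We may assume that $\epsilon<\lambda$.

*Sets with at most $k$ points.* Put $t=\lambda+\epsilon$. Let $S^\circ$ minimize $H_t$ among subsets with at most $k+J$ points. It suffices to show that $H_t(S^*)\le H_t(S^\circ)+N^{1/2}$. If $|S^\circ|\ge k$, pruning leaves gives $L(S^*)\le L(S^\circ)$, so this holds with error $tJ$.

Suppose instead that $|S^\circ|<k$. Then $S^\circ$ is short by Lemma 3(a). It is competitive, because

$$H_\lambda(S^\circ)=H_t(S^\circ)+\epsilon|S^\circ|\le H_t(S^*)+\epsilon k=H_\lambda(S^*).$$

Put $\eta'=(t_c/t)^{d/\gamma}<\eta$. By continuity, some segment in the interior of $\Omega$ starts in $\{f>\eta\}$, ends in $\{f<\eta\}$, and has $f>\eta'$ throughout. Fix a closed tube around it on which $f>\eta'$, and consider the cubes of $\mathcal Q$ that meet its dilation by $N$.

By Lemma 4, each of these cubes has $\Phi_t(X\cap Q)\ge c_0s^d$, with $c_0>0$. By Lemma 5, one of them meets $S^\circ$ and one holds $o(s^d)$ points of $S^\circ$. Walk through neighboring cubes from the former to the latter. Stop at the first cube $Q$ with $t|S^\circ\cap Q|\le c_0s^d/2$. Either $Q$ or a neighbor meets $S^\circ$.

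Add to $S^\circ$ the set attaining $\Phi_t(X\cap Q)$, using one connecting edge. This lowers $H_t$ by at least $c_0s^d/2-Cs^\gamma>0$ and leaves at most $k+J$ points. That contradicts the choice of $S^\circ$.

*Sets with at least $k$ points.* Put $t=\lambda-\epsilon$. Let $S^\circ$ minimize $H_t$ among subsets with at least $k-J$ points. Again it suffices to show that $H_t(S^*)\le H_t(S^\circ)+N^{1/2}$. Edges of length at most $Cr$ connect $X$. So if $|S^\circ|\le k$, we can enlarge $S^\circ$ to $k$ points at cost $J(Cr)^\gamma\le N^{1/2}$, as required.

Suppose instead that $|S^\circ|>k$. As before, $S^\circ$ is short and competitive. Choose $t'\in(t,\lambda)$ and a closed ball $B$ on which $\eta<f<(t_c/t')^{d/\gamma}$. By Lemma 5, some $Q\in\mathcal Q$ meeting $NB$ has $|S^\circ\cap Q|\ge cs^d$. Since $\Phi_{t'}(X\cap Q)=o(s^d)$,

$$H_t(S^\circ\cap Q)\ge(t'-t)|S^\circ\cap Q|-\Phi_{t'}(X\cap Q)\ge cs^d.$$

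Lemma 3(b) now gives $H_t(S^\circ\setminus Q)<H_t(S^\circ)$. This is a contradiction, since $S^\circ\setminus Q$ has at least $k-J$ points. □

Put $\theta=1-1/(2d)$. For $M\le n$ and any fixed $C$, we eventually have $Mr^C\le NM^\theta$.

*Lemma 7:* (a) Any $x,y\in X$ lie in a set $S\subset X$ with $L(S)+|S|\le C|x-y|+r^C$. Any $M$ points of $X$ lie in a set $S\subset X$ with $L(S)+|S|\le CNM^\theta$.

(b) Fix $\epsilon>0$, $0<\rho<\eta$, and a segment $I$ in the interior of $\Omega$ on which $f>\rho$. There are sets $S_I\subset X$ such that $|S_I|\le CN$, $S_I/N\to I$ in Hausdorff distance, and

$$H_\lambda(S_I)\le(\mu_\rho(\lambda)+\epsilon)|I|N.$$

*Proof of Lemma 7*

(a) On a segment between two integer points of $N\Omega$, place $h$ marks with spacing between $1/2$ and 1. Let $D_j$ be the distance from the $j$th mark to the process. On our event, $D_j\le\sqrt d\,r$.

The variables $\min(D_j,\sqrt d\,r)^\gamma$ have bounded means. They split into $O(r)$ families, each consisting of independent variables. By Hoeffding's inequality, it is overwhelmingly likely that their sum exceeds its mean by at most $r^C\sqrt h$, simultaneously for all such segments. Joining the points nearest to successive marks proves the first claim.

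For the second, take a tree on the $M$ points of Euclidean length at most $CNM^{1-1/d}$. Apply the first claim to each edge.

(b) Near $NI$ the Poisson process contains a homogeneous process of intensity $\rho$. Rescale this to unit rate, choose a cylinder that nearly attains (6), and build a chain along the segment.

In (7), the variables $Y_t(Z_j)$ are i.i.d., integrable and bounded above, so Chernoff's bound applies. The sum of the $D_j^\gamma$ is controlled as in (a). The number of points in the cylinders is Poisson with mean $O(N)$. Thus all three conclusions are overwhelmingly likely. □

*Lemma 8:* Fix $t,\rho>0$ with $t\rho^{\gamma/d}\le t_c$. Every nonempty short set $S\subset X\cap N\{f\le\rho\}$ satisfies

$$H_t(S)\ge\mu_\rho(t)\operatorname{diam}S-r^C|S|^{1/2}.\tag{10}$$

If $\rho<\eta$, every such set also satisfies

$$H_\lambda(S)\ge c\,(L(S)+|S|)-r^C.\tag{11}$$

*Proof of Lemma 8*

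The use of (5) with replacement of missing vertices follows [13]. After enlarging and rescaling the Poisson process, we may assume that $\rho=1$, that $S\subset\Pi$ lies in a cube of side $CN$, and that its MST edges have length at most $C\ell$. Singletons are trivial.

A set lies between the two hyperplanes perpendicular to a diameter at its ends. Extend this diameter by 1 at both ends, and round the new ends to $p,p'\in N^{-3}\mathbb Z^d$. Then $S$ lies in the cylinder $Z$ with axis $pp'$ and radius $CN$. The length $\sigma$ of $Z$ is at least $\operatorname{diam}S$, and both $p$ and $p'$ are within 2 of $S$. There are polynomially many choices of $Z$ and of $h=|S|\le n$, so we fix them.

Let $\mathcal B$ be the event that such a set exists with $H_t(S)<\mu(t)\sigma-r^{C_1}\sqrt h$. Let $\mathcal A$ be the event that $Y_t(Z)\ge\mu(t)\sigma-b-1$ and every point of $Z$ is within $r$ of $\Pi\cap Z$.

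By (6) and Lemma 2, $EY_t(Z)\ge\mu(t)\sigma-b\ge-b$. Markov's inequality for $a\sigma^\gamma-Y_t(Z)\ge0$ shows that the first condition in $\mathcal A$ has probability at least $(a\sigma^\gamma+b+1)^{-1}$. The second is overwhelmingly likely. Hence $\Pr(\mathcal A)\ge cN^{-\gamma}$.

Take a set $S$ witnessing $\mathcal B$, and a configuration in $\mathcal A$ that omits $u$ of its points. Move each omitted point to a point of that configuration in $Z$, within distance $r$. We lose at most $u$ vertices and alter at most $Cu$ edges. Each altered edge has length at most $C\ell+2r$. For that configuration,

$$\mu(t)\sigma-b-1\le Y_t(Z)\le H_t(S)+(u+1)r^C.$$

Choosing $C_1=C+2$ forces $u\ge r\sqrt h$. By (5), $\Pr(\mathcal B)\le CN^\gamma e^{-r^2/4}$. A union bound proves (10).

For (11), choose $t>\lambda$ with $t\rho^{\gamma/d}\le t_c$. As in (8), $H_\lambda(S)\ge\kappa H_t(S)+2c(L(S)+|S|)$. Now use (10) and $r^C|S|^{1/2}\le c|S|+r^{2C}/c$. □

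Assume from now on that $\eta$ is regular. Since $\tau\ge t_c$ and $\tau$ is unbounded,

$$\alpha\le\Pr(V\le\lambda)<P(K).$$

In particular $K$ is nonempty, and regularity gives $\eta<\max f$.

Apply Lemma 3(a) to $S^*$ repeatedly until a short set $\bar S$ is reached. Each of the $j$ added points lowers $H_\lambda$ by at least $\lambda/2$, so $\bar S$ is competitive. Also $j=o(n)$, because $H_\lambda(\bar S)\ge-\Phi_\lambda(X)$. By Lemma 5, $\mathcal X^*_{n,k}$ eventually meets each ball in $\{f>\eta\}$. Hence every limit set contains $K$. This proves Theorem 2 when $K=\Omega$.

Assume therefore that $K\ne\Omega$, so that Lemma 6 applies. With $\epsilon=\lambda/4$ it gives $j\le CN^{1/2}$. The Hausdorff distance between $\bar S$ and $S^*$ is at most $j\ell=o(N)$, so we may study $\bar S$. For every $\epsilon\in(0,1)$ and all $S\subset X$, Lemma 6 gives

$$H_\lambda(S)\ge H_\lambda(\bar S)-\epsilon\big||S|-|\bar S|\big|-CN^{1/2}.\tag{12}$$

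Let $T$ be the MST of $\bar S$, and let $S_u=\{x\in\bar S:\operatorname{dist}(x/N,K)>u\}$. Let $M(u)$ count the edges of $T$ with exactly one end in $S_u$. Let $A(u)$ be $|S_u|$ plus the weight of the edges with both ends in $S_u$.

*Lemma 9:* For each $\delta>0$ there are $C_\delta$ and levels $u_n\in[2\delta,3\delta]$ with $M(u_n)\le C_\delta$ and $A(u_n)\le C_\delta N$.

*Proof of Lemma 9*

Constants may depend on $\delta$. Let $u\ge\delta$, suppose that $S_u\ne\emptyset$, and write $M=M(u)$. Since $\bar S$ meets $NK$, we have $M\ge1$, and the forest induced on $S_u$ has at most $M$ components. They lie where $f\le\rho$, for some $\rho<\eta$ depending only on $\delta$. By (11), their values of $H_\lambda$ sum to at least $cA(u)-Mr^C$.

Delete $S_u$, and reconnect the remaining ends of the $M$ cut edges by Lemma 7(a). This lowers $H_\lambda$ by at least $cA(u)-CNM^\theta$. It changes the cardinality by at most $A(u)+CNM^\theta$. Using (12) with $\epsilon<c/2$, we obtain

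$$A(u)\le CNM(u)^\theta\qquad(u\ge\delta).\tag{13}$$

This also holds when $S_u$ is empty.

Put $U(u)=\int_u^\infty M(v)\,dv$. An edge $e$ contributes at most $|e|/N$ to $U(u)$, and only if it has an end in $S_u$. Since $|e|\le1+|e|^\gamma$, (13) gives

$$U(u)\le\frac{A(u)+\ell M(u)}N\le CM(u)^\theta=C(-U'(u))^\theta$$

for a.e. $u\ge\delta$. So $U^{1-1/\theta}$ has derivative at least $c$ as long as $U>0$. As $1-1/\theta<0$, this bounds $U(2\delta)$ by a constant. Some $u_n\in[2\delta,3\delta]$ has $M(u_n)\le U(2\delta)/\delta$, and (13) bounds $A(u_n)$. □

*Proof of Theorem 2*

Let $\bar S/N\to\Gamma$ along a subsequence. Since $\bar S$ is short, $\Gamma$ is a continuum, and we have seen that it contains $K$.

Fix $\delta>0$ and cut $T$ at the $M(u_n)$ edges of Lemma 9. Along a further subsequence, the number of subtrees is constant and each converges, after division by $N$, to a continuum. Call a subtree *inner* if its limit meets $K$, and *outer* otherwise.

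Let $K'$ be the union of the inner limits. It contains $K$, lies within $3\delta$ of $K$, and has finitely many components, each meeting $K$. Let $F$ be the union of the outer limits. It is compact, disjoint from $K$, and contains every point of $\Gamma$ farther than $3\delta$ from $K$.

Write $H_{\rm in}$ and $H_{\rm out}$ for the sums of $H_\lambda$ over the two classes. Then

$$H_\lambda(\bar S)\ge H_{\rm in}+H_{\rm out}.\tag{14}$$

By Lemma 9 with a smaller $\delta$, the outer trees have $O(N)$ vertices and weight $O(N)$. Their Euclidean length is therefore $O(N)$.

*Lower bound for $H_{\rm out}$.* Fix $\zeta>0$ and root each outer tree. Repeatedly detach a minimal descendant subtree of Euclidean length at least $\zeta N$. Degrees are bounded and edges are short. So this produces boundedly many vertex-disjoint pieces, each of diameter at most $C\zeta N$.

Pass to a subsequence that realizes $\liminf H_{\rm out}/N$ and along which the rescaled pieces converge to sets $E_i$. These sets cover $F$, and $\sum\operatorname{diam}E_i$ is bounded independently of $\zeta$. Apply (10) to each piece, with rational $\rho$ decreasing to $\max_{E_i}f$. The errors are $o(N)$, so

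$$\liminf H_{\rm out}/N\ge\sum_i\big(\min_{E_i}w\big)\operatorname{diam}E_i.$$

By uniform continuity of $w$ on $F$, replacing the minima by maxima changes the sum by an amount that vanishes with $\zeta$. Let $\mathcal H^1_{C\zeta}$ be the Hausdorff premeasure defined by covers of mesh $C\zeta$. Then

$$\sum_i\big(\max_{E_i}w\big)\operatorname{diam}E_i\ge\int_0^\infty\mathcal H^1_{C\zeta}(F\cap\{w>v\})\,dv.$$

Letting $\zeta\to0$ gives

$$\liminf H_{\rm out}/N\ge\int_Fw\,d\mathcal H^1.\tag{15}$$

*Upper bound for $H_{\rm out}$.* Let $\Gamma'\supset K$ be a continuum in $\Omega$ with $W(\Gamma')<\infty$, and let $\epsilon_1>0$. Lemma 10 of the Appendix connects $K'$ by disjoint segments $I_i$ outside $K'$ and by links of total length at most $\epsilon_1$.

Delete the outer trees. Insert the sets $S_{I_i}$ of Lemma 7(b), with $\rho$ just below $\min_{I_i}f$. For large $n$ these sets are disjoint from each other and from the inner trees, so no vertex is counted twice.

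Use Lemma 7(a) to realize the links, after splitting them at finitely many contact points. Use it also to join inner trees whose limits intersect. These connections have weight and cardinality at most $C\epsilon_1N+o(N)$. We obtain a connected graph on a set $S\subset X$ with

$$H_\lambda(S)\le H_{\rm in}+(W(\Gamma')+C\epsilon_1)N,\qquad|S|-|\bar S|=O(N).$$

Apply (12) and (14), and let $\epsilon\to0$ with this construction fixed. Then let $\epsilon_1\to0$. The result is

$$\limsup H_{\rm out}/N\le W(\Gamma').\tag{16}$$

By (15) and (16), the part of $\Gamma$ farther than $3\delta$ from $K$ has weighted length at most $W(\Gamma')$. Letting $\delta\to0$ gives $W(\Gamma)\le W(\Gamma')$. This proves (a).

The first claim of (b) follows from Lemma 9. If $K$ is connected, it is itself admissible, so $W(\Gamma)=0$. A continuum strictly containing $K$ has positive length outside $K$, since the Lipschitz function $\operatorname{dist}(\cdot,K)$ maps it onto a nondegenerate interval. Hence $\Gamma=K$, which completes (b).

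For (c), every cell whose interior meets $K$ is eventually part of $D_n^m$. The forest on $S_{u_n}$ has boundedly many components and, after rescaling, bounded length. It therefore meets at most $C_\delta m$ cells, whose total probability is $O(m^{1-d})$. All other cells of $D_n^m$ lie within $3\delta+\sqrt d/m$ of $K$. Apply the strong law to the cell counts, then let $m\to\infty$ and $\delta\to0$. □

## VI. Examples

For the uniform density, $V=\tau$, so $\Lambda$ is the integrated quantile function of $\tau$. It is convex and lies strictly below the line $\beta\alpha$ on $(0,1)$. A linear weight curve indicates uniformity for the greedy approximation [1, Sec. VI], but the exact tree on uniform points has a nonlinear curve.

Next let $f$ be a Gaussian density restricted to $\Omega$, possibly mixed with uniform clutter. Its level sets are convex and its only local maximum value is $\max f$. Since $P(K)>0$, every $\alpha$ gives a regular threshold. The $k$-MST converges to the intersection of $\Omega$ with an ellipsoid. This set strictly contains the minimum entropy set of probability $\alpha$.

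Finally let $f$ be continuous, positive and bimodal, with $\eta$ regular and $K$ having two components. Every limit of the tree consists of both components and a connection of least $w$-length between them. The exact tree thus keeps some points of low density, and away from $K$ they gather along this connection.

## VII. Influence Functions

Let $f$ be continuous and positive, with every set $\{f=u\}$ null, and suppose that $\min f<\eta<\max f$. Contaminate $f$ by a bounded density $\varphi$, setting $f_\epsilon=(1-\epsilon)f+\epsilon\varphi$. Write $\Lambda_\epsilon$ for the corresponding limit in Theorem 1, and define

$$\iota(\rho)=E\big[\lambda-\nu\tau\rho^{-\gamma/d}\,;\ \tau\rho^{-\gamma/d}\le\lambda\big].$$

Then

$$\lim_{\epsilon\downarrow0}\frac{\Lambda_\epsilon-\Lambda_0}\epsilon=\int{\rm IC}(x)\varphi(x)\,dx,\qquad{\rm IC}(x)=E\,\iota(f(x_1))-\iota(f(x)).\tag{17}$$

To prove this, put $\Psi(t,\epsilon)=\alpha t-\int E(tf_\epsilon-\tau f_\epsilon^\nu)_+$. By Remark 2, $\lambda$ is the unique maximizer of the concave function $\Psi(\cdot,0)$. So maximizers $t_\epsilon$ of $\Psi(\cdot,\epsilon)$ tend to $\lambda$. By (9),

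$$\Psi(\lambda,\epsilon)-\Psi(\lambda,0)\le\Lambda_\epsilon-\Lambda_0\le\Psi(t_\epsilon,\epsilon)-\Psi(t_\epsilon,0).$$

The map $\rho\mapsto(t\rho-\tau\rho^\nu)_+$ is $t$-Lipschitz, and $\Pr(V=\lambda)=0$. After division by $\epsilon$, dominated convergence gives the limit in (17) on both sides.

We have $0\le\iota\le\lambda$, and $\iota(\rho)=0$ for $\rho<\eta$. Thus $|{\rm IC}|\le\lambda$, and IC is constant outside $K$. The exact tree shares the bounded influence found in [1] for the greedy approximation, with $K$ in place of the minimum entropy set.

## VIII. Conclusion

The exact $k$-MST exploits local fluctuations of the sample, which makes it asymptotically lighter than its greedy approximation. Under the assumptions of Theorem 2, it spreads over a level set of probability greater than $\alpha$ and joins the components of that set by a minimal network.

The proofs cover spanning trees with $1\le\gamma<d$. They do not treat $\gamma<1$, tours or Steiner trees. They also give no rate of convergence and no closed form for the law of $\tau$ or for $\mu$.

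## IX. Appendix

*Lemma 10:* Let $K\subset K'\subset\Omega$, where $K'$ is compact and has $p<\infty$ components, each meeting $K$. Let $\Gamma'\supset K$ be a continuum in $\Omega$ with $W(\Gamma')<\infty$, and let $\epsilon>0$. Then there exist:

- finitely many disjoint closed segments $I_i\subset\operatorname{int}\Omega\setminus K'$, with rational endpoints, such that $\sum_i(\max_{I_i}w)|I_i|\le W(\Gamma')+\epsilon$;
- finitely many further segments in $\Omega$, called links, of total length at most $\epsilon$,

such that the union of $K'$, the $I_i$ and the links is connected.

*Proof of Lemma 10*

Let $O_1,\dots,O_p$ be the open $\delta$-neighborhoods in $\Omega$ of the components of $K'$, with $6p\delta<\epsilon/2$. The set $F'=\Gamma'\setminus\bigcup O_j$ is compact, and $w$ is continuous and positive near it. So $\mathcal H^1(F')<\infty$.

Split $F'$ into finitely many Borel sets on which $w$ is nearly constant, and apply the definition of $\mathcal H^1$ to each. By compactness, we obtain a finite cover of $F'$ by convex, relatively open sets $E\subset\Omega$. Each meets $F'$ and has diameter less than $\delta/2$, and

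$$\sum_E\big(\sup_Ew\big)\operatorname{diam}E\le W(\Gamma')+\epsilon/2.$$

The sets $E$ and $O_j$ cover the connected set $\Gamma'$, and each meets it. Their intersection graph is therefore connected. Take a minimal subtree containing all the $O_j$. Its leaves are among the $O_j$. The identity $\sum(\deg-2)=-2$ then shows that the $O_j$ and the sets $E$ of degree at least 3 have total degree at most $6p$.

For each edge of the subtree choose a point in the corresponding intersection. In a set $E$ of degree 2, join its two points by a segment. In a set $E$ of higher degree, join its points by links. In $O_j$, link each point to the $j$th component of $K'$. The resulting union is connected, and the links have total length at most $6p\delta$. The segments avoid $K'$ and obey the weighted bound with $\epsilon/2$.

Finally, split the segments where they meet and discard overlaps. Shorten and move them slightly so that they are disjoint, lie in the interior of $\Omega$ and have rational endpoints. Arbitrarily short additional links restore connectivity. Continuity of $w$ preserves the weighted bound with $\epsilon$. □

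## References

[1] A. O. Hero and O. Michel, "Asymptotic theory of greedy approximations to minimal K-point random graphs," Tech. Rep. 314, Communications and Signal Processing Laboratory, University of Michigan, 1998.

[2] R. Ravi, R. Sundaram, M. V. Marathe, D. J. Rosenkrantz, and S. S. Ravi, "Spanning trees – short or small," *SIAM J. Discrete Math.*, vol. 9, pp. 178–200, 1996.

[3] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, pp. 753–782, 1998.

[4] J. M. Steele, "Growth rates of Euclidean minimal spanning trees with power weighted edges," *Ann. Probab.*, vol. 16, pp. 1767–1787, 1988.

[5] C. Redmond and J. E. Yukich, "Asymptotics for Euclidean functionals with power-weighted edges," *Stochastic Process. Appl.*, vol. 61, pp. 289–304, 1996.

[6] A. O. Hero, "Geometric entropy minimization (GEM) for anomaly detection and localization," in *Advances in Neural Information Processing Systems 19*, 2006.

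[7] D. Aldous and M. Krikun, "Percolating paths through random points," *ALEA*, vol. 1, pp. 89–109, 2006.

[8] M. Blanchard, A. Jacquillat, and P. Jaillet, "Probabilistic bounds on the k-traveling salesman problem and the traveling repairman problem," arXiv:2211.11063, 2022.

[9] A. Dembo, A. Gandolfi, and H. Kesten, "Greedy lattice animals: negative values and unconstrained maxima," *Ann. Probab.*, vol. 29, pp. 205–241, 2001.

[10] A. Hammond, "Greedy lattice animals: geometry and criticality (with an Appendix)," arXiv:math/0411459, 2004.

[11] J. Verges, "Law of large numbers for greedy animals and paths in a Poissonian environment," arXiv:2410.15771, 2024; "Concentration inequalities and large deviations for continuous greedy animals and paths," arXiv:2503.01484, 2025.

[12] C. D. Howard and C. M. Newman, "Euclidean models of first-passage percolation," *Probab. Theory Related Fields*, vol. 108, pp. 153–170, 1997.

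[13] S. J. Hwang, S. B. Damelin, and A. O. Hero, "Shortest path through random points," *Ann. Appl. Probab.*, vol. 26, pp. 2791–2823, 2016.

[14] M. D. Penrose, "Single linkage clustering and continuum percolation," *J. Multivariate Anal.*, vol. 53, pp. 94–109, 1995.

[15] F. A. Chudak, T. Roughgarden, and D. P. Williamson, "Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation," *Math. Program.*, vol. 100, pp. 411–421, 2004.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

[17] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*, Lecture Notes in Mathematics 1675, Springer, 1998.

[18] E. Paolini and E. Stepanov, "Existence and regularity results for the Steiner problem," *Calc. Var. Partial Differential Equations*, vol. 46, pp. 837–860, 2013.
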